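# Preferential Reinforcement Learning from Consecutive Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning along a single trajectory, where the only feedback on the utility is a noisy answer to the question "is this step better than the previous one?". We determine the minimax regret of this problem. For communicating Markov decision processes with $S$ states, $A$ actions and diameter $D$, it is $(DS)^{1/3}T^{2/3}$ up to a factor $\mathcal O((\log T)^{1/3})$, once the horizon $T$ exceeds a polynomial in $D,S,A$. The problem is therefore strictly harder than learning from rewards, yet its leading term does not depend on the number of actions. We also classify every communicating transition kernel. If the user remembers the last $m$ steps, the regret is $\tilde\Theta(\sqrt T)$ when the kernel is unichain and $\tilde\Theta(\sqrt T+m^{-1/3}T^{2/3})$ otherwise. Our algorithms take the optimistic advantage over the previous point, which Xu et al. (2024) maximize in preferential Bayesian optimization, and use it as a reward for planning.

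## 1. Introduction

Reinforcement learning (RL) optimizes the long-run performance of an unknown dynamical system. When a numerical reward is observed at each step, the theory is mature. In a communicating Markov decision process (MDP), the minimax regret is $\tilde\Theta(\sqrt{DSAT})$ for large $T$ (Jaksch et al., 2010; Zhang & Ji, 2019; Boone & Zhang, 2024).

Systems that serve a person often provide no such reward. An occupant of a building, or the wearer of an assistive device, can more easily say whether things have just improved. These systems cannot be reset, and the person cannot recall a distant experience. Hence two conditions can be compared only if the dynamics allow one to follow shortly after the other.

This leads to *RL from consecutive comparisons*. Wang et al. (2025) study this feedback for controlled plants and identify the treatment of transients as an open challenge. They prove convergence to a neighbourhood of the optimum for an exponentially stable plant with a strongly convex steady-state cost. To our knowledge, neither upper nor lower regret bounds specific to this feedback were known for general MDPs. We first review the neighbouring literature and then state our results.

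**Preferential Bayesian Optimization** The POP-BO algorithm of Xu et al. (2024) builds a likelihood ratio confidence set and selects the point with the largest optimistic advantage over the previous point. This idea is the starting point of our work. Erarslan et al. (2025) study consecutive comparisons empirically, and the reuse of past plays as references goes back at least to Ailon et al. (2014). These problems have no dynamics, so any point can follow any other.

**Reinforcement Learning from Human Feedback** Episodic preference-based RL admits $\sqrt T$ regret (Chen et al., 2022; Pacchiano et al., 2023; Schlaginhaufen et al., 2025). Wang et al. (2023) ask whether preferences make RL more difficult, and show that the extra cost is small when a stored reference can always be shown to the user. All these results rely on resets or on stored references.

**Comparisons with Past Items** Sankagiri et al. (2025) obtain $\sqrt T$ regret when each recommended item is compared with an item consumed earlier. Their contexts are independent of the actions, and the user remembers the whole history.

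**Partial Monitoring** A split between $\sqrt T$ and $T^{2/3}$ is familiar from stateless partial monitoring (Bartók et al., 2014; Kirschner et al., 2023). Our lower bounds use the costly-information argument of that literature (Cesa-Bianchi et al., 2006). Its upper bounds do not cover unknown dynamics that restrict which observations can be made.

**Our contributions.** We settle the minimax rate for finite communicating MDPs.

- **Algorithm design.** We use the optimistic advantage over the previous point as an exploration bonus. The true advantage telescopes along any trajectory, so the long-run average of this bonus measures only uncertainty.
- **Minimax rate.** We prove an upper bound with leading term $(DS\log(SAT))^{1/3}T^{2/3}$ for unknown transitions, and a lower bound of order $(DS)^{1/3}T^{2/3}$ that holds even for known transitions.
- **Classification of dynamics.** Consecutive comparisons allow $\tilde{\mathcal O}(\sqrt T)$ regret if and only if the MDP is unichain.
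- **Effect of memory.** In every other communicating MDP, a memory of order $\sqrt T$ is necessary and sufficient, up to logarithms, for $\sqrt T$ regret.

## 2. Problem Statement

Let $\mathcal S$ and $\mathcal A$ be finite sets of $S$ states and $A\ge2$ actions. We call $x=(s,a)\in\mathcal X:=\mathcal S\times\mathcal A$ a *point*, and write $n=SA$. The transition kernel $P$ assigns a distribution $P_x$ over next states to each point. The utility $f:\mathcal X\to[0,1]$ is unknown.

The interaction starts at a point $x_0$, and the user has memory $m\ge1$. At step $t=1,\dots,T$:

1. The learner observes $s_t\sim P_{x_{t-1}}$ and chooses $a_t$, which gives $x_t=(s_t,a_t)$.
2. It chooses a reference $x_t'=x_{t-j}$ with $1\le j\le\min(m,t)$, which gives the *duel* $\omega_t=(x_t',x_t)$.
3. It observes a bit $y_t$, equal to one if $x_t$ is preferred.

Consecutive comparisons are the case $m=1$. For $\varphi:\mathcal X\to\mathbb R$ we write $\nabla\varphi(x,y)=\varphi(y)-\varphi(x)$.

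**Assumption 2.1.** Given the past and $\omega_t$, the bit $y_t$ is independent of $s_{t+1}$ and has mean $\sigma(\nabla f(\omega_t))$, where $\sigma(u)=1/(1+e^{-u})$.

This is the Bradley–Terry model, also used by Xu et al. (2024) and Wang et al. (2025).

**Assumption 2.2.** The diameter of $P$ is at most $D$, where $1\le D<\infty$. That is, for any states $s,s'$, some policy reaches $s'$ from $s$ in expected time at most $D$.

A kernel of finite diameter is called *communicating*. It is *unichain* if every deterministic stationary policy has exactly one recurrent class, and *multichain* otherwise. For example, a system that can be held at either of two distinct states is multichain.

The stationary occupancy measures form the polytope
$$\mathcal M=\Big\{\text{distributions }\mu\text{ on }\mathcal X:\ \mu(s):=\sum_a\mu(s,a)=\sum_x\mu(x)P_x(s)\ \ \forall s\Big\}.$$
The optimal long-run average of a reward $v:\mathcal X\to\mathbb R$ is $g(v)=\max_{\mu\in\mathcal M}\mu\cdot v$. Let $\mu^\star$ attain $g^\star=g(f)$, and put $\Delta(\mu)=g^\star-\mu\cdot f$. The cumulative regret is
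$$R_T=\sum_{t=1}^T\big(g^\star-f(x_t)\big).$$
Both assumptions are in force throughout, and the proofs are given in the appendices.

## 3. High Confidence Set

**Notations.** We write $\iota=\log(2nT)$ and $\operatorname{sp}(\varphi)=\max\varphi-\min\varphi$. The span over a subset $Z$ is $\operatorname{sp}_Z$. The letter $C$ denotes absolute constants that may change between lines. "With high probability" means with probability at least $1-C/T$. Since $R_T\le T$, the exceptional event adds at most $C$ to the expected regret.

The counts are $N_t(\omega)=|\{j\le t:\omega_j=\omega\}|$ and $N_t(x)=|\{j\le t:x_{j-1}=x\}|$, and $N^+=\max(N,1)$.

### 3.1. Likelihood-based Confidence Set

Let $\mathcal B\subseteq[0,1]^{\mathcal X}$ be a compact convex set that contains $f$. The log-likelihood of a candidate $\varphi$ is
$$\ell_t(\varphi)=\sum_{j\le t}\log\sigma\big((2y_j-1)\nabla\varphi(\omega_j)\big).$$
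Let $\hat f_t$ maximize $\ell_t$ over $\mathcal B$, and define
$$\mathcal B_t=\{\varphi\in\mathcal B:\ell_t(\varphi)\ge\ell_t(\hat f_t)-\beta\},\qquad\beta=2(n+1)\log(T+1)+2.$$
The *optimistic advantage* and the *width* of a duel are
$$\alpha_t(\omega)=\max_{\varphi\in\mathcal B_t}\nabla\varphi(\omega),\qquad w_t(\omega)=\max_{\varphi\in\mathcal B_t}|\nabla(\varphi-f)(\omega)|.$$
The width appears only in the analysis. It is a pseudometric on $\mathcal X$, it is at most $2$, and $\alpha_t\le\nabla f+w_t$.

**Lemma 3.1 (Confidence Set).** *For any learner, with probability at least $1-1/T$, for all $t\le T$ and all duels $\omega$,*
$$f\in\mathcal B_t\qquad\text{and}\qquad N_t^+(\omega)\,w_t(\omega)^2\le72\beta.$$

This is a standard type of guarantee (Liu et al., 2023; Xu et al., 2024), and we include its proof for completeness.

### 3.2. Averaging the Optimistic Advantage

A stationary policy $\pi$ induces the chain $P^\pi(x,(s,a))=P_x(s)\pi(a|s)$ on points. For $\mu\in\mathcal M$, let $\pi_\mu(a|s)=\mu(s,a)/\mu(s)$, taken uniform if $\mu(s)=0$. The distribution $Q_\mu(x,y)=\mu(x)P^{\pi_\mu}(x,y)$ of consecutive points has both marginals equal to $\mu$. Hence $Q_\mu\cdot\nabla\varphi=0$ for every $\varphi$, which is the identity behind potential-based shaping (Ng et al., 1999). Define the *variation* of a function $e$ along $\mu$ by
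$$V(\mu,e)=\sum_\omega Q_\mu(\omega)\,|\nabla e(\omega)|.$$

**Lemma 3.2 (Averaged Advantage).** *If $f\in\mathcal B_t$, then $Q_\mu\cdot\alpha_t\ge\frac12V(\mu,f-\hat f_t)$ for every $\mu\in\mathcal M$.*

A planner that is paid $\alpha_t$ is thus drawn to policies along which the estimation error varies. Alternating between two policies whose relative value is misjudged is such a behaviour.

## 4. Algorithm

### 4.1. Optimistic Algorithm

Unknown transitions are handled as in UCRL2 (Jaksch et al., 2010). Let $\mathcal P_t(x)$ be the set of distributions within $\ell_1$-distance $4\sqrt{S\iota/N_t^+(x)}$ of the empirical next-state distribution at $x$, which is arbitrary if there are no data.

Given a reward $u:\mathcal X^2\to\mathbb R$, to *plan for $u$ at time $t$* means to solve
$$G+h(x)=\max_{p\in\mathcal P_t(x)}\sum_sp(s)W(x,s),\qquad W(x,s)=\max_a\big\{u(x,(s,a))+h(s,a)\big\}\tag{1}$$
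for $G\in\mathbb R$ and $h:\mathcal X\to\mathbb R$. To *follow the plan* at step $j$ means to play an action that attains $W(x_{j-1},s_j)$.

> **Algorithm 1: POP-RL$(\mathcal B,\lambda)$.** Repeat the following for epochs $k=1,2,\dots$
>
> 1. At the current time $t_k$, plan for $u_k(x,y)=\hat f_{t_k}(y)+\lambda\,\alpha_{t_k}(x,y)$.
> 2. Follow the plan with references $x_t'=x_{t-1}$.
> 3. End the epoch after the first step $t$ at which $N_t(\omega_t)$ belongs to $\{1,2,4,8,\dots\}$.

### 4.2. Calibration

In a multichain MDP, comparing two good policies may require a costly journey between them. We pay for these journeys in advance through *surveys*, and use the results to shrink $\mathcal B$.

A survey takes an estimated kernel $\hat P$, a length $\tau$, and a set $Z\subseteq\mathcal X$ that contains at least one point at each state. Hats on $\mathcal M$, $g$ and $Q$ refer to $\hat P$. For $\mu\in\hat{\mathcal M}$, let $\Lambda(\mu)$ be the matrix of the quadratic form
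$$\mathcal D_\mu(\varphi)=\sum_{s,a,s'}\mu(s,a)\hat P_{(s,a)}(s')\,(\varphi(s)-\varphi(s'))^2,$$
restricted to vectors $\varphi\in\mathbb R^{\mathcal S}$ that sum to zero.

> **Survey$(\hat P,Z,\tau)$.**
>
> 1. Over $\hat{\mathcal M}$, let $\mu^\circ$ maximize $\log\det\Lambda(\mu)$, and let $\mu^z$ maximize $\mu(z)$. Put $\mu=\frac12\mu^\circ+\frac1{2|Z|}\sum_{z\in Z}\mu^z$.
> 2. Run $\pi_\mu$ for $\tau$ steps with $x_t'=x_{t-1}$. Keep the duels whose count $N(\omega)$ is at least $n^2\iota$. For each kept duel, let $\hat d(\omega)$ be $\sigma^{-1}$ of its mean feedback, clipped to $[-2,2]$.
> 3. Fix $z_0\in Z$. For each $z\in Z$, choose weights $\theta$ on the kept duels to minimize $\sum_\omega\theta(\omega)^2/N(\omega)$, subject to $\theta\cdot\nabla\psi=\psi(z)-\psi(z_0)$ for all $\psi:\mathcal X\to\mathbb R$. Return $\tilde f_Z(z)=\theta\cdot\hat d$.

Step 1 adapts the optimal design of Kiefer & Wolfowitz (1960) to occupancy measures. Step 3 uses the link between comparison data and electrical networks (Hendrickx et al., 2019).

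**Lemma 4.1 (Survey Error).** *There is an absolute constant $c_1\ge7$ such that the following holds for every sufficiently large absolute constant $c_2$. If $c_2D^5n^6\iota\le\tau\le T$ and $\max_x\|\hat P_x-P_x\|_1\le7n\sqrt{D\iota/\tau}$, then with high probability*
$$\operatorname{sp}_Z(\tilde f_Z-f)\le c_1\sqrt{D|Z|\iota/\tau}.$$

Relying on a survey of all $SA$ points would cost a factor $A^{1/3}$ in the regret. We therefore survey only one *anchor* per state accurately, and leave the comparison of other actions with that anchor to POP-RL. The parameters are
$$\tau=\lceil(DS\iota)^{1/3}T^{2/3}\rceil,\quad\varepsilon=c_1\sqrt{DS\iota/\tau},\quad\eta=128D^2n^2\varepsilon,\quad\lambda=1024D^2n^3.$$

> **Algorithm 2: Calibrated POP-RL.**
>
> 1. For each $z\in\mathcal X$, run the epochs of Algorithm 1 for $\lceil\tau/n\rceil$ steps, with $u_k(x,y)$ replaced by $\mathbf 1\{y=z\}$. Let $\hat P$ be the pooled empirical kernel.
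> 2. Obtain $\tilde f_{\mathcal X}$ from Survey$(\hat P,\mathcal X,\tau)$.
> 3. For each state $s$, let the anchor $z_s$ maximize $\hat g(\tilde f_{\mathcal X}+\eta\mathbf 1_x)$ over the points $x$ at $s$. With $Z=\{z_s:s\in\mathcal S\}$, obtain $\tilde f_Z$ from Survey$(\hat P,Z,\tau)$.
> 4. For the remaining steps, run POP-RL$(\mathcal B,\lambda)$ with
> $$\mathcal B=\big\{\varphi\in[0,1]^{\mathcal X}:\ \operatorname{sp}(\varphi-\tilde f_{\mathcal X})\le\sqrt A\,\varepsilon,\ \ \operatorname{sp}_Z(\varphi-\tilde f_Z)\le\varepsilon\big\}.$$

Each subroutine starts at the current point with fresh counts and data. The algorithm stops at time $T$, and acts arbitrarily if one of its optimization problems has no solution.

### 4.3. Using a Longer Memory

With more memory, a single crossing between two regions can supply many comparisons. Let $\bar m=\min(m,\lfloor\sqrt T\rfloor)$, $L=\lceil(\bar mT)^{1/3}\rceil$ and $\mathcal B=[0,1]^{\mathcal X}$.

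> **Algorithm 3: POP-RL with memory.** Repeat the following for epochs $k=1,2,\dots$
>
> 1. At the current time $t_k$, plan for $u_k(x,y)=\alpha_{t_k}(x_{t_k},y)$.
> 2. Follow the plan for $L$ steps. At step $t$, choose $x_t'$ among the last $\min(\bar m,t)$ points to minimize $N_{t-1}(x_t',x_t)$.

**Remark 4.2 (Computations).** The estimates $\hat f_t$, the values $\alpha_t(\omega)$ and the surveys are obtained from finite-dimensional convex programs. Eq. (1) is the optimality equation of a finite MDP. Our analysis assumes that these problems are solved exactly.

## 5. Theoretical Analysis

### 5.1. Regret Bounds

The guarantees for Algorithms 1 and 2 both come from the next result. Let $L_k$ be the length of epoch $k$, let $e_k=f-\hat f_{t_k}$, and put $\Gamma=Dn^{3/2}\iota\sqrt T$.

**Theorem 5.1 (Epoch Inequality).** *Run POP-RL$(\mathcal B,\lambda)$ for at most $T$ steps, with $f\in\mathcal B$ and $\lambda\ge1$. With high probability there are $\mu_k\in\mathcal M$ and $\zeta_k\ge0$ with the following properties. The regret of the run is at most $\sum_kL_k\Delta(\mu_k)+C\Gamma$. Moreover, $\sum_kL_k\zeta_k\le C\lambda\Gamma$, and for all $k$ and all $\mu\in\mathcal M$,*
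$$\Delta(\mu_k)+\tfrac\lambda2V(\mu,e_k)\le\Delta(\mu)+(\mu-\mu_k)\cdot e_k+\zeta_k.\tag{2}$$

For unichain dynamics, the variation on the left of (2) absorbs the error on the right. To quantify this, let $H\ge1$ be any number with the following property: for every stationary policy $\pi$ and every $v\in[0,1]^{\mathcal X}$, there are a constant $c$ and a function $q$ such that
$$v-c=q-P^\pi q,\qquad\operatorname{sp}(q)\le H.\tag{3}$$
For instance, if for every $\pi$ any two rows of $(P^\pi)^j$ are within total variation distance $1/2$, then $H=2j$ is valid.

**Theorem 5.2 (Unichain Dynamics).** *Every unichain kernel admits a finite $H$. POP-RL$([0,1]^{\mathcal X},2H)$ then satisfies*
$$\mathbb E R_T\le C\,HD(SA)^{3/2}\iota\sqrt T.$$

**Theorem 5.3 (General Dynamics).** *Algorithm 2, which uses only consecutive comparisons, satisfies*
$$\mathbb E R_T\le C\,(DS\iota)^{1/3}T^{2/3}+C\,D^{7/2}(SA)^{9/2}\iota\sqrt T.$$

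**Theorem 5.4 (Longer Memory).** *Algorithm 3 satisfies*
$$\mathbb E R_T\le C\,D(SA)^{5/2}\iota\,\big(\sqrt T+m^{-1/3}T^{2/3}\big).$$

None of the algorithms knows $P$. Theorem 5.2 uses knowledge of $H$, and Theorem 5.3 uses knowledge of $D$.

### 5.2. Lower Bounds and Minimax Rates

Define $R_T^\star(P,m)=\inf\sup_{f,x_0}\mathbb E R_T$, where the infimum is over learners that know $P$.

**Theorem 5.5 (Lower Bounds).**

1. *For every $P$, every $m$ and $T\ge4$, we have $R^\star_T(P,m)\ge\frac14\sqrt T$.*
2. *If $P$ is multichain and $T\ge16$, then $R^\star_T(P,m)\ge\frac14m^{-1/3}T^{2/3}$.*
3. *If $S\ge3$ and $D\ge4\lceil\log_AS\rceil$, there is a kernel of diameter at most $D$ such that $R^\star_T(P,m)\ge\frac17(DS/m)^{1/3}T^{2/3}$ for all $m$ and all $T\ge4DS$.*

The upper and lower bounds together give our main conclusion.

**Corollary 5.6 (Minimax Rates).**

1. *There is an absolute constant $c$ such that, for $S\ge3$, $D\ge4\lceil\log_AS\rceil$ and $T\ge(DSA)^c$, the minimax regret from consecutive comparisons over MDPs of diameter at most $D$ lies between*
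$$\tfrac17(DS)^{1/3}T^{2/3}\qquad\text{and}\qquad C(DS\log T)^{1/3}T^{2/3}.$$
*This holds whether or not the kernel is known.*
2. *For every communicating $P$, uniformly in $m$, and up to factors $\log T$ and constants depending on $P$,*
$$R_T^\star(P,m)\asymp\begin{cases}\sqrt T,&P\text{ unichain},\\ \sqrt T+m^{-1/3}T^{2/3},&P\text{ multichain}.\end{cases}$$

**Remark 5.7 (Comparison to Reward Feedback).** With observed rewards, every communicating MDP has $\tilde{\mathcal O}(\sqrt T)$ regret. With comparisons, two policies that share a recurrent state can be compared by alternating between them, at a cost governed by their suboptimality. Policies with disjoint recurrent classes can be compared only by leaving those classes. At most $S$ classes can be pairwise disjoint, which explains why $A$ is absent from the leading term.

## 6. Conclusion and Future Work

We have determined the minimax regret of RL from consecutive comparisons, identified the dynamics that allow $\sqrt T$ regret, and found how the rate depends on the user's memory. The main tool is the optimistic advantage over the previous point, used as a planning reward.

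The results are theoretical and concern finite MDPs with bounded utilities. The lower-order term of Theorem 5.3 is large and has not been optimized. For growing $m$, our bounds match in $T$ and $m$, but not in $D$, $S$ and $A$. Closing these gaps and treating continuous states with kernel utilities are natural next steps.

## A. Preliminaries

We use three standard facts.

**Optimality equation** (Puterman, 1994, Chapters 8–9). In a finite communicating MDP with reward $v$, there is a function $h$ with
$$g(v)+h(s)=\max_a\{v(s,a)+P_{(s,a)}\cdot h\}.\tag{4}$$

**Electrical networks** (Lyons & Peres, 2016, Chapter 2). Consider a finite graph with edge conductances $N(\omega)$. The effective resistance between distinct vertices $z_0,z$ is the minimum of $\sum\theta^2/N$ over unit flows $\theta$ from $z_0$ to $z$. Its reciprocal is the minimum of $\sum N(\nabla\psi)^2$ over $[0,1]$-valued $\psi$ with $\psi(z_0)=0$ and $\psi(z)=1$. Effective resistance satisfies the triangle inequality.

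**Concentration in $\ell_1$.** Let $Y_1,\dots,Y_N$ take values in a set of size $d$, and let $p_j$ be the law of $Y_j$ given the past. Applying the Azuma–Hoeffding inequality to each of the $2^d$ sign vectors gives
$$\mathbb P\Big(\Big\|\sum_j(\delta_{Y_j}-p_j)\Big\|_1\ge Nz\Big)\le2^de^{-Nz^2/2}.\tag{5}$$

**Lemma A.1.**

1. *Every solution of (4) has $\operatorname{sp}(h)\le D\operatorname{sp}(v)$.*
2. *For every point $x$, $g(\mathbf 1_x)\ge1/(D+1)$.*
3. *If $\rho:=\max_x\|\hat P_x-P_x\|_1\le1/D$, then $\hat P$ has diameter at most $2D$, and $|\hat g(v)-g(v)|\le\rho D\operatorname{sp}(v)/2$.*

*Proof.* By (4), $h(s')\ge\min v-g(v)+P_{(s',a)}\cdot h$ for every action $a$. Following a fastest policy from $s'$ to $s$ and applying optional stopping gives $h(s')\ge h(s)-D(g(v)-\min v)$. This proves the first claim.

For $v=\mathbf 1_x$ and $x=(s,a)$, the same inequality gives $g(v)+h(s)\ge1+P_x\cdot h\ge1+h(s)-Dg(v)$. This is the second claim.

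Let $\phi(s)\in[0,D]$ be the minimal expected time to reach a fixed target under $P$. Away from the target, the minimizing action satisfies $\phi(s)=1+P_x\cdot\phi\ge\frac12+\hat P_x\cdot\phi$. The same policy therefore has expected hitting time at most $2D$ under $\hat P$.

Finally, replacing $P$ by $\hat P$ changes each term on the right of (4) by at most $\rho\operatorname{sp}(h)/2$. Averaging against any element of $\hat{\mathcal M}$ bounds $\hat g(v)$ from above. Averaging against a $\hat P$-stationary measure of the policy attaining (4) bounds it from below. ∎

The next lemma is the UCRL2 argument for rewards that depend on two consecutive points. Call a step $t$ of epoch $k$ *stale* if $N_{t-1}(x_{t-1})>2N_{t_k}(x_{t-1})$.

**Lemma A.2 (Planning).** *Eq. (1) always has a solution. Consider a run of $T'\le T$ steps with $K$ epochs. In epoch $k$, the learner follows a plan $(G_k,h_k,W_k)$ made at time $t_k$ for a reward $u_k$ with $\operatorname{sp}(u_k)\le U$. With probability at least $1-1/(nT)$:*

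1. *$G_k\ge Q_\mu\cdot u_k$ for all $k$ and all $\mu\in\mathcal M$.*
2. *$\sum_k\sum_{t\in\text{epoch }k}\big(G_k-u_k(x_{t-1},x_t)\big)\le CUD\big(n\sqrt{T'\iota}+K+\#\{\text{stale steps}\}\big)$.*

*Under the epoch rule of Algorithm 1, we have $K\le Cn^2\iota$, and the second bound is at most $CUDn\sqrt{T'\iota}$.*

*Proof.* Eq. (1) is (4) for a finite MDP with state space $\mathcal X$. An action at $x$ consists of a vertex of $\mathcal P_t(x)$ and a map $\mathcal S\to\mathcal A$. This MDP is communicating because $\mathcal P_t(x)$ contains a distribution of full support. Hence a solution exists.

Apply (5) to the first $N$ transitions from each point, for all $N\le T$. With probability at least $1-1/(2nT)$, we have $P_x\in\mathcal P_t(x)$ for all $x$ and $t$. On this event the MDP on $\mathcal X$ has diameter at most $D+1\le2D$. Lemma A.1 then gives $\operatorname{sp}(h_k)\le2DU$ and $\operatorname{sp}(W_k)\le3DU$. Also,
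$$G_k+h_k(x)\ge\sum_yP^{\pi_\mu}(x,y)\big(u_k(x,y)+h_k(y)\big).$$
Averaging over $x\sim\mu$ proves the first claim.

Let $p_t$ attain the maximum in (1) at $x_{t-1}$, and write $W^t=W_k(x_{t-1},\cdot)$. Since $W^t(s_t)=u_k(x_{t-1},x_t)+h_k(x_t)$,
$$G_k-u_k(x_{t-1},x_t)=(p_t-P_{x_{t-1}})\cdot W^t+\big(P_{x_{t-1}}\cdot W^t-W^t(s_t)\big)+\big(h_k(x_t)-h_k(x_{t-1})\big).$$
The third terms sum to at most $2DUK$. The second terms, multiplied by the predictable indicator of $\operatorname{sp}(W_k)\le3DU$, are bounded martingale differences. Their sum is at most $CDU\sqrt{T'\iota}$ with probability at least $1-1/(2nT)$.

The first term is always at most $3DU$. At a step that is not stale, it is at most $CDU\sqrt{S\iota/N^+_{t-1}(x_{t-1})}$. By Cauchy–Schwarz, $\sum_tN^+_{t-1}(x_{t-1})^{-1/2}\le C\sqrt{nT'}$. As $S\le n$, the second claim follows.

Under the epoch rule of Algorithm 1, $N_{t-1}(\omega)\le2N_{t_k}(\omega)$ for every duel throughout epoch $k$. Summing over the duels that start at a given point shows that no step is stale. Each of the $n^2$ duels ends at most $1+\log_2T$ epochs. Therefore $K\le\min(T',Cn^2\iota)\le Cn\sqrt{T'\iota}$. ∎

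**Lemma A.3 (Empirical Occupancy).** *For any learner, with high probability, the empirical distribution $\nu_I$ of $(x_t)_{t\in I}$ satisfies*
$$\min_{\mu\in\mathcal M}\|\nu_I-\mu\|_1\le CD\sqrt{S\iota/|I|}$$
*for every interval $I\subseteq\{1,\dots,T\}$.*

*Proof.* By (5) and a union bound, $\|\sum_{t\in I}(\delta_{s_{t+1}}-P_{x_t})\|_1\le C\sqrt{S|I|\iota}$ for all $I$. For $\|v\|_\infty\le1$, take a solution of (4) with $\|h\|_\infty\le D$. Summing $v(x_t)-g(v)\le h(s_t)-P_{x_t}\cdot h$ over $I$ gives
$$|I|\,(\nu_I\cdot v-g(v))\le2D+CD\sqrt{S|I|\iota}.$$
By the minimax theorem, $\min_\mu\|\nu_I-\mu\|_1=\max_{\|v\|_\infty\le1}(\nu_I\cdot v-g(v))$. ∎

## B. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Put $E_t(\varphi)=\sum_{j\le t}(\nabla(\varphi-f)(\omega_j))^2$. Bernoulli means $p,p'$ satisfy
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le\sqrt{1-(p-p')^2}\le e^{-(p-p')^2/2},$$
and $\sigma'\ge1/6$ on $[-1,1]$. Hence, for fixed $\varphi\in[0,1]^{\mathcal X}$, the process
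$$\exp\big(\tfrac12(\ell_t(\varphi)-\ell_t(f))+E_t(\varphi)/72\big)$$
is a supermartingale that starts at one. By Ville's inequality, with probability at least $1-1/T$ it stays below $(T+1)^{n+1}$ for all $\varphi$ in the grid $\{0,1/T,\dots,1\}^{\mathcal X}$.

Rounding an arbitrary $\varphi$ to the grid changes each $\nabla\varphi(\omega)$ by at most $1/T$. It therefore changes $\ell_t$ by at most $1$ and $E_t$ by at most $4$. So for all $\varphi\in[0,1]^{\mathcal X}$ and $t\le T$,
$$\ell_t(\varphi)-\ell_t(f)+E_t(\varphi)/36\le\beta.$$
Taking $\varphi=\hat f_t$ shows that $f\in\mathcal B_t$. Every $\varphi\in\mathcal B_t$ has $\ell_t(\varphi)\ge\ell_t(f)-\beta$, so $E_t(\varphi)\le72\beta$. This gives the width bound when $N_t(\omega)\ge1$. Otherwise the bound follows from $w_t\le2$. ∎

*Proof of Lemma 3.2.* Let $e=f-\hat f_t$. Both $f$ and $\hat f_t$ lie in $\mathcal B_t$, so
$$\alpha_t\ge\max(\nabla f,\nabla\hat f_t)=\tfrac12\nabla(f+\hat f_t)+\tfrac12|\nabla e|.$$
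The first term on the right has mean zero under $Q_\mu$. ∎

## C. Proof of Lemma 4.1

For large $c_2$, Lemma A.1 shows that $\hat P$ has diameter at most $2D$. Let $\mu$ be the measure chosen by the survey, let $\pi=\pi_\mu$, and write $\mathcal E(\psi)=\hat Q_\mu\cdot(\nabla\psi)^2$. We first establish two lemmas.

**Lemma C.1 (Design).** *For all $\varphi:\mathcal S\to\mathbb R$ and $\psi:\mathcal X\to\mathbb R$,*
$$\operatorname{sp}(\varphi)^2\le4DS\,\mathcal D_\mu(\varphi),\qquad\operatorname{sp}_Z(\psi)^2\le64D|Z|\,\mathcal E(\psi).$$

*Proof.* The first inequality is trivial if $S=1$, so let $S\ge2$. The uniform policy gives an irreducible chain, so $\Lambda$ is positive definite at its stationary measure, and hence also at $\mu^\circ$. Define
$$r(s,s')=(\delta_s-\delta_{s'})^\top\Lambda(\mu^\circ)^{-1}(\delta_s-\delta_{s'}).$$
This is the effective resistance in the network whose Laplacian form is $\mathcal D_{\mu^\circ}$.

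Consider the reward $v(s,a)=\sum_{s'}\hat P_{(s,a)}(s')r(s,s')$. Since $\Lambda$ is linear, first-order optimality of $\mu^\circ$ gives
$$\nu\cdot v=\operatorname{tr}\big(\Lambda(\mu^\circ)^{-1}\Lambda(\nu)\big)\le S-1\qquad\text{for all }\nu\in\hat{\mathcal M}.$$
Thus $0\le\hat g(v)\le S$.

Let $h$ solve (4) for $\hat P$ and $v$, and travel from $s$ to $s'$ in expected time at most $2D$. By the triangle inequality, the sum of $r$ over the steps of the path is at least $r(s,s')$. By (4) and optional stopping, its expectation is at most $2DS+h(s)-h(s')$. Adding the bound for the reverse journey gives $r(s,s')\le2DS$. By Cauchy–Schwarz and $\mu\ge\mu^\circ/2$,
$$(\varphi(s)-\varphi(s'))^2\le r(s,s')\,\mathcal D_{\mu^\circ}(\varphi)\le4DS\,\mathcal D_\mu(\varphi).$$

For the second inequality, let $(X_0,X_1)\sim\hat Q_\mu$, with states $S_0,S_1$. Put $\bar\psi(s)=\sum_a\pi(a|s)\psi(s,a)$. Given $X_0$ and $S_1$, the mean of $\psi(X_1)$ is $\bar\psi(S_1)$. Therefore
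$$\mathcal E(\psi)=\mathbb E(\psi(X_1)-\bar\psi(S_1))^2+\mathbb E(\bar\psi(S_1)-\psi(X_0))^2.$$
By stationarity, the first term equals $\mathbb E(\psi(X_0)-\bar\psi(S_0))^2$. It follows that $\mathcal D_\mu(\bar\psi)\le2\mathcal E(\psi)$, and that $\mu(z)(\psi(z)-\bar\psi(s))^2\le\mathcal E(\psi)$ for any point $z$ at state $s$.

Lemma A.1 gives $\mu(z)\ge1/(6D|Z|)$ for $z\in Z$. Since $S\le|Z|$,
$$\operatorname{sp}_Z(\psi)\le\big(\sqrt{8DS}+2\sqrt{6D|Z|}\big)\sqrt{\mathcal E(\psi)}\le8\sqrt{D|Z|\,\mathcal E(\psi)}.\qquad∎$$

**Lemma C.2 (Realizing the Design).** *With high probability, the duel frequencies $F=N/\tau$ of the survey satisfy $\|F-\hat Q_\mu\|_1\le CDSn\sqrt{D\iota/\tau}$.*

*Proof.* Let $\nu$ be the first marginal of $F$. By (5) with $d=n^2$, and by the hypothesis on $\hat P$,
$$\sum_{x,y}|F(x,y)-\nu(x)\hat P^\pi(x,y)|\le\xi:=Cn\sqrt{D\iota/\tau}.$$
The two marginals of $F$ differ by at most $2/\tau\le\xi$ in $\ell_1$. Hence $\|\nu-\nu\hat P^\pi\|_1\le2\xi$.

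Let $M$ be the transition matrix on states under $\hat P$ and $\pi$. By stationarity,
$$\mathcal D_\mu(\varphi)=2\sum_s\mu(s)\varphi(s)\,((I-M)\varphi)(s).$$
By Lemma C.1, the kernel of $I-M$ consists of the constants. Its range is therefore the set of functions with $\mu$-mean zero.

Fix $v\in[0,1]^{\mathcal X}$, and let $\bar v(s)=\sum_a\pi(a|s)v(s,a)$. Solve $(I-M)\varphi=\bar v-\mu\cdot v$, and shift $\varphi$ so that $\|\varphi\|_\infty=\operatorname{sp}(\varphi)/2$. The last display gives $\mathcal D_\mu(\varphi)\le\operatorname{sp}(\varphi)$. Lemma C.1 then yields $\operatorname{sp}(\varphi)\le4DS$.

The function $q(x)=v(x)+\hat P_x\cdot\varphi$ satisfies $q-\hat P^\pi q=v-\mu\cdot v$ and $\operatorname{sp}(q)\le5DS$. Consequently,
$$(\nu-\mu)\cdot v=(\nu-\nu\hat P^\pi)\cdot q\le5DS\xi.$$
Maximizing over $v$ gives $\|\nu-\mu\|_1\le10DS\xi$. Thus $\|F-\hat Q_\mu\|_1\le11DS\xi$. ∎

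***Main proof.*** The discarded duels have total frequency at most $n^4\iota/\tau$. For large $c_2$, this quantity plus the error in Lemma C.2 is at most $1/(128D|Z|)$.

Fix $z\in Z\setminus\{z_0\}$. For any $\psi\in[0,1]^{\mathcal X}$ with $\psi(z_0)=0$ and $\psi(z)=1$, Lemma C.1 now gives
$$\sum_{\omega\text{ kept}}N(\omega)\,\nabla\psi(\omega)^2\ge\tau\Big(\frac1{64D|Z|}-\frac1{128D|Z|}\Big)=\frac\tau{128D|Z|}.$$
The constraint in step 3 of the survey says that $\theta$ is a unit flow from $z_0$ to $z$. So the minimizer exists, and its energy $\mathcal R:=\sum\theta^2/N$ is at most $128D|Z|/\tau$.

Condition on the trajectory of the survey. The policy ignores the feedback, so $\theta$ is then fixed and the feedback bits are independent. Let $\bar y(\omega)$ be the mean feedback, and let $p(\omega)=\sigma(\nabla f(\omega))$.

The clipped inverse $\chi$ of $\sigma$ is bounded on $[0,1]$ and has a bounded second derivative on $(\sigma(-2),\sigma(2))$. Since $p\in[\sigma(-1),\sigma(1)]$,
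$$\hat d-\nabla f=\chi'(p)(\bar y-p)+\mathrm{rem},\qquad|\chi'(p)|\le6,\qquad|\mathrm{rem}|\le C(\bar y-p)^2.$$
By Hoeffding's inequality, the linear terms contribute at most $C\sqrt{\mathcal R\iota}$ in absolute value to $\theta\cdot(\hat d-\nabla f)$. Likewise, $(\bar y-p)^2\le C\iota/N$ for all kept duels. Both statements hold with high probability for all $z$ at once. The remainders therefore contribute at most
$$C\iota\sum\frac{|\theta|}N\le C\iota\sqrt{\mathcal R}\,\Big(\sum\frac1N\Big)^{1/2}\le C\sqrt{\mathcal R\iota},$$
because there are at most $n^2$ kept duels, each with $N\ge n^2\iota$.

Finally, $\theta\cdot\nabla f=f(z)-f(z_0)$. Hence $|\tilde f_Z(z)-f(z)+f(z_0)|\le C\sqrt{D|Z|\iota/\tau}$, with a constant that does not depend on $c_2$. As $\tilde f_Z(z_0)=0$, the lemma follows. ∎

## D. Proof of Theorem 5.1

Work on the events of Lemmas 3.1, A.2 and A.3. We have $\operatorname{sp}(u_k)\le3\lambda$. Lemma A.2 and Lemma 3.2 give
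$$G_k\ge\mu\cdot\hat f_{t_k}+\tfrac\lambda2V(\mu,e_k)\qquad\text{for all }\mu\in\mathcal M.\tag{6}$$

Next we bound the bonus that is actually collected. In sums over $t$, the index $k$ denotes the epoch of step $t$. Because $x_t'=x_{t-1}$, the sum $\sum_t\nabla f(\omega_t)$ telescopes and is at most $1$. By Lemma 3.1 and the epoch rule,
$$\sum_t\alpha_{t_k}(\omega_t)\le1+\sum_tw_{t_k}(\omega_t)\le1+C\sum_t\sqrt{\beta/N^+_{t-1}(\omega_t)}\le C\sqrt{\beta n^2T}\le C\Gamma.$$
Combining this with the second claim of Lemma A.2 yields
$$\sum_t\big(G_k-\hat f_{t_k}(x_t)\big)\le C\lambda\Gamma.\tag{7}$$

Let $\nu_k$ be the empirical distribution of the points in epoch $k$, and let $\mu_k$ be an $\ell_1$-closest element of $\mathcal M$. By Lemma A.3 and $K\le Cn^2\iota$,
$$\sum_kL_k\|\nu_k-\mu_k\|_1\le CD\sqrt{S\iota KT}\le C\Gamma.\tag{8}$$
The regret equals $\sum_kL_k(g^\star-\nu_k\cdot f)$, so (8) gives the stated regret bound.

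Define $\zeta_k=G_k-\mu_k\cdot\hat f_{t_k}$. It is nonnegative by (6), and $\sum_kL_k\zeta_k\le C\lambda\Gamma$ by (7) and (8). Substituting $G_k=\zeta_k+\mu_k\cdot\hat f_{t_k}$ and $\hat f_{t_k}=f-e_k$ into (6) gives (2). ∎

## E. Proof of Theorem 5.2

We first show that a finite $H$ exists. If a randomized stationary policy had two disjoint closed sets of states, so would any deterministic policy in its support. Hence each $P^\pi$ has a unique stationary distribution, and the kernel of $I-P^\pi$ consists of the constants.

Fix a point $x^\circ$. The linear map $(c,q)\mapsto c+(I-P^\pi)q$, restricted to $q(x^\circ)=0$, is injective: averaging against the stationary distribution determines $c$, and then $q$ is determined. By dimension, the map is invertible. Its inverse is continuous on the compact set of policies, so it is uniformly bounded. This gives a finite $H$.

Fix an epoch and write $e=e_k$. Let $\bar\mu=(\mu^\star+\mu_k)/2$. Define $v=\mu^\star/(2\bar\mu)\in[0,1]$ on the support of $\bar\mu$, and $v=0$ elsewhere. Solve (3) for $\pi_{\bar\mu}$ and $v$, with $\|q\|_\infty\le H/2$. Averaging (3) against $\bar\mu$ gives $c=\bar\mu\cdot v=1/2$. Then
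$$\begin{aligned}\tfrac14(\mu^\star-\mu_k)\cdot e&=\sum_x\bar\mu(x)\big(v(x)-\tfrac12\big)e(x)=\sum_{x,y}Q_{\bar\mu}(x,y)\big(q(x)-q(y)\big)e(x)\\&=\sum_{x,y}Q_{\bar\mu}(x,y)\,q(y)\big(e(y)-e(x)\big)\le\tfrac H2V(\bar\mu,e).\end{aligned}$$
The third equality holds because the two marginals of $Q_{\bar\mu}$ agree.

Now apply (2) with $\mu=\bar\mu$ and $\lambda=2H$:
$$\Delta(\mu_k)+HV(\bar\mu,e)\le\tfrac12\Delta(\mu_k)+\tfrac12(\mu^\star-\mu_k)\cdot e+\zeta_k\le\tfrac12\Delta(\mu_k)+HV(\bar\mu,e)+\zeta_k.$$
Thus $\Delta(\mu_k)\le2\zeta_k$, and Theorem 5.1 bounds the regret by $CH\Gamma$. ∎

## F. Proof of Theorem 5.3

If $\tau<c_2D^5n^6\iota$, then $T\le CD^7n^9\iota$, and the second term of the bound exceeds $T$. If $3\tau+n\ge T$, the bound again follows from $R_T\le T$. Assume that neither case occurs.

Put $\varepsilon_0=4D\sqrt n\,\varepsilon$. The parameters satisfy
$$\frac{8\varepsilon_0^2}\eta=\frac{8\eta}\lambda=\frac\varepsilon n,\qquad6\varepsilon_0\le\eta\le1,\tag{9}$$
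where the last inequality holds for large $c_2$. We work on the intersection of the high-probability events used below.

**Transition estimate.** In the run of step 1 with target $z$, Lemmas A.1 and A.2 give $G_k\ge1/(2D)$. Let $T'=\lceil\tau/n\rceil$. The number of visits to $z$ is at least
$$\frac{T'}{2D}-CDn\sqrt{T'\iota}\ge\frac{T'}{3D}+1.$$
So at least $\tau/(3nD)$ transitions from each point are observed. By (5) and a union bound over points and sample sizes,
$$\max_x\|\hat P_x-P_x\|_1\le7\sqrt{nDS\iota/\tau}\le\min\{\sqrt n\,\varepsilon,\ 1/D\}.$$

**Surveys.** Lemma 4.1 now applies to both surveys, so $f\in\mathcal B$ and Theorem 5.1 applies to step 4. Since $\hat f_{t_k}\in\mathcal B$ as well,
$$\operatorname{sp}(e_k)\le2\sqrt A\,\varepsilon\le\varepsilon_0,\qquad\operatorname{sp}_Z(e_k)\le2\varepsilon.\tag{10}$$
There is a constant $b$ with $\|\tilde f_{\mathcal X}-f-b\|_\infty\le\sqrt A\,\varepsilon$. By Lemma A.1, for every point $x$,
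$$|\hat g(\tilde f_{\mathcal X}+\eta\mathbf 1_x)-b-g(f+\eta\mathbf 1_x)|\le\sqrt A\,\varepsilon+D\sqrt n\,\varepsilon\le\varepsilon_0.$$
The choice of anchors therefore ensures that
$$g(f+\eta\mathbf 1_{z_s})\ge g(f+\eta\mathbf 1_x)-2\varepsilon_0\qquad\text{for every point }x\text{ at }s.\tag{11}$$

**Regret of an epoch.** Fix $k$ and write $e=e_k$. We show that
$$\Delta(\mu_k)\le4\varepsilon+2\zeta_k.\tag{12}$$
Inequality (2) with $\mu=\mu^\star$, together with (10), gives $\Delta(\mu_k)\le\varepsilon_0+\zeta_k$. This proves (12) when $\zeta_k\ge\varepsilon_0$.

Suppose that $\zeta_k<\varepsilon_0$. Then $\Delta(\mu_k)\le2\varepsilon_0$, and (2) also gives
$$V(\mu,e)\le\tfrac2\lambda\big(\Delta(\mu)+2\varepsilon_0\big)\qquad\text{for all }\mu\in\mathcal M.\tag{13}$$

*Claim.* If $\mu\in\mathcal M$ has $\Delta(\mu)\le2\varepsilon_0$, then $\mu(x)\,|e(x)-e(z_s)|\le\varepsilon/n$ for every point $x=(s,a)$.

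If $\mu(x)<8\varepsilon_0/\eta$, the claim follows from (9) and (10). So let $\mu(x)\ge8\varepsilon_0/\eta$, and write $z=z_s=(s,a')$. We may assume $a'\ne a$. Let $\nu\in\mathcal M$ be optimal for the reward $f+\eta\mathbf 1_z$. By (11),
$$\eta\nu(z)-\Delta(\nu)=g(f+\eta\mathbf 1_z)-g^\star\ge\eta\mu(x)-\Delta(\mu)-2\varepsilon_0\ge\tfrac12\eta\mu(x).$$
Hence $\nu(z)\ge\mu(x)/2$ and $\Delta(\nu)\le\eta$. The mixture $\bar\mu=(\mu+\nu)/2$ puts mass at least $\mu(x)/4$ on each of $x$ and $z$, and $\Delta(\bar\mu)\le\varepsilon_0+\eta/2$.

Under $\pi=\pi_{\bar\mu}$, the points $x$ and $z$ have the same distribution of predecessors. The triangle inequality and $\sum_y\bar\mu(y)P_y(s)=\bar\mu(s)$ give
$$\begin{aligned}V(\bar\mu,e)&\ge\sum_y\bar\mu(y)P_y(s)\Big(\pi(a|s)\,|e(x)-e(y)|+\pi(a'|s)\,|e(z)-e(y)|\Big)\\&\ge\min\{\bar\mu(x),\bar\mu(z)\}\,|e(x)-e(z)|.\end{aligned}$$
By (13) and (9),
$$\mu(x)\,|e(x)-e(z)|\le4V(\bar\mu,e)\le\tfrac8\lambda\big(3\varepsilon_0+\tfrac\eta2\big)\le\tfrac\varepsilon n.$$
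This proves the claim.

Define $\bar e(s,a)=e(z_s)$, so that $\operatorname{sp}(\bar e)\le2\varepsilon$ by (10). The claim gives $|\mu\cdot(e-\bar e)|\le\varepsilon$ for both $\mu=\mu^\star$ and $\mu=\mu_k$. Hence $(\mu^\star-\mu_k)\cdot e\le4\varepsilon$. Inequality (2) with $\mu=\mu^\star$ now proves (12).

**Total regret.** Steps 1–3 take at most $3\tau+n$ time steps. By (12) and Theorem 5.1,
$$R_T\le3\tau+n+4\varepsilon T+C\lambda\Gamma.$$
Here $\varepsilon T\le c_1(DS\iota)^{1/3}T^{2/3}$ and $\lambda\Gamma\le CD^3n^{9/2}\iota\sqrt T$, which completes the proof. ∎

## G. Proof of Theorem 5.4

Work on the events of Lemmas 3.1 and A.2. Note that $\bar m\le L\le2\sqrt T$.

Since $u_k(x,y)\ge f(y)-f(x_{t_k})$, Lemma A.2 gives $G_k\ge g^\star-f(x_{t_k})$. Using $\alpha_{t_k}\le\nabla f+w_{t_k}$, each step $t$ of epoch $k$ satisfies
$$g^\star-f(x_t)\le\big(G_k-u_k(x_{t-1},x_t)\big)+w_{t_k}(x_{t_k},x_t).\tag{14}$$
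Stale steps occur only in epochs during which some count $N(x)$ reaches a power of two. There are at most $Cn\iota$ such epochs. So the first terms in (14) sum to at most $CD(n\sqrt{T\iota}+T/L+n\iota L)$.

Call epoch $k$ *quiet* if epochs $k$ and $k+1$ both have full length and no duel count reaches a value in $\{1,2,4,\dots\}$ during them. At most $Cn^2\iota$ epochs are not quiet. Their widths in (14) sum to at most $Cn^2\iota L$.

For a quiet epoch, let $b_k$ be the maximum of $w_{t_k}(x_{c-1},x_c)$ over its steps $c$, and fix a maximizing $c$. Erasing loops from the trajectory leaves a path with fewer than $n$ edges. Hence $w_{t_k}(x_{t_k},x_t)\le nb_k$ throughout the epoch.

Suppose that $b_k>0$, and let $c\le t\le c+\bar m-1$. Such a step lies in epoch $k$ or $k+1$. The reference $x_{c-1}$ is available at step $t$, and so is $x_c$ if $t>c$. By the triangle inequality, some available duel has width $w_{t_k}$ at least $b_k/2$.

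By Lemma 3.1, this duel had count at most $288\beta/b_k^2$ at time $t_k$. By quietness, its count at time $t-1$ is at most $576\beta/b_k^2$. The chosen duel has no larger count, and its count is positive by quietness. Summing over these $\bar m$ steps gives
$$\bar m\,b_k^2\le576\beta\sum_{t\in\text{epochs }k,\,k+1}\frac1{N^+_{t-1}(\omega_t)}.$$
The sum of $1/N^+_{t-1}(\omega_t)$ over all $t\le T$ is at most $Cn^2\iota$. Therefore $\sum_{k\text{ quiet}}b_k^2\le Cn^3\iota^2/\bar m$. By Cauchy–Schwarz, the widths in quiet epochs sum to at most
$$Ln\sum_{k\text{ quiet}}b_k\le Cn^{5/2}\iota\sqrt{TL/\bar m}.$$
Both $T/L$ and $\sqrt{TL/\bar m}$ are at most $C\bar m^{-1/3}T^{2/3}\le C(\sqrt T+m^{-1/3}T^{2/3})$. Adding the three contributions proves the theorem. ∎

## H. Proof of Theorem 5.5

We use the inequality $\mathrm{KL}(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b)))\le(a-b)^2/8$, which follows from $\sigma'\le1/4$.

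Call a nonempty set $\mathcal C\subseteq\mathcal X$ *closed* if, from each of its points, the next state almost surely has a point in $\mathcal C$. A closed set supports an element of $\mathcal M$.

Let $\mathcal C_1,\dots,\mathcal C_J$ be disjoint closed sets. A step $t\in\{1,\dots,T\}$ *crosses* $\mathcal C_i$ if exactly one of $x_{t-1},x_t$ lies in $\mathcal C_i$. Let $B_i$ count these steps, and let $N_{\rm out}$ count the steps with $x_t\notin\bigcup_i\mathcal C_i$.

**Lemma H.1.** *Let $J\ge2$ and $\kappa>0$. Suppose that, from some initial point, $\sum_i\mathbb E B_i\le2\,\mathbb E N_{\rm out}/\kappa$ for every learner and every utility. If $mT\ge8\kappa J$, then*
$$R^\star_T(P,m)\ge\tfrac14(\kappa J/m)^{1/3}T^{2/3}.$$

*Proof.* Let $\delta=(\kappa J/(mT))^{1/3}\le1/2$. Let $f_0$ equal $1/2$ on $\bigcup_i\mathcal C_i$ and $0$ elsewhere, and let $f_i=f_0+\delta\mathbf 1_{\mathcal C_i}$. Write $\mathbb P_i$ for the law of the interaction under $f_i$. Suppose that a learner has expected regret below $\delta T/4$ for all of these utilities.

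Under $f_0$, the regret equals $N_{\rm out}/2$. Hence $\sum_i\mathbb E_0B_i<\delta T/\kappa$.

A duel has different feedback laws under $f_0$ and $f_i$ only if exactly one of its points lies in $\mathcal C_i$. Such a duel spans a crossing of $\mathcal C_i$, and each crossing is spanned by at most $m$ duels. By the chain rule for relative entropy,
$$\frac1J\sum_{i=1}^J\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{m\delta^2}{8J}\sum_i\mathbb E_0B_i<\frac{m\delta^3T}{8\kappa J}=\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is below $1/4$.

Let $T_i$ be the number of steps in $\mathcal C_i$. Then $\frac1J\sum_i\mathbb E_iT_i<T/J+T/4\le3T/4$. Under $f_i$, the regret is at least $\delta(T-T_i)$. Its average expectation therefore exceeds $\delta T/4$, a contradiction. ∎

***Main proof.***

*Part 1.* Let $\delta=T^{-1/2}$, $f_0\equiv1/2$, and $f_i(s,a)=1/2+\delta\mathbf 1\{a=i\}$ for $i=1,2$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le T\delta^2/8=1/8$. Let $T_i$ count the plays of action $i$. The regret under $f_i$ is $\delta(T-T_i)$. As in Lemma H.1, its average expectation is at least $\delta T/4$.

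*Part 2.* Take a deterministic stationary policy with two recurrent classes. Let $\mathcal C_1,\mathcal C_2$ be the corresponding sets of points, and start in $\mathcal C_1$. A point of one set cannot be followed by a point of the other. So every crossing has an endpoint outside both sets, and each outside step is an endpoint of at most two crossings. Thus $B_1+B_2\le2N_{\rm out}$. Apply Lemma H.1 with $J=2$ and $\kappa=1$.

*Part 3.* As in the lower bound of Jaksch et al. (2010), we connect the states by a tree. Arrange them in an $A$-ary tree filled level by level. Its depth is at most $\lceil\log_AS\rceil\le D/4$, and it has $J\ge\max(2,S/2)$ leaves. The transitions are as follows.

- At an internal node, each action points to a child, and every child is the target of some action.
- These moves are deterministic, except at the root. There a move succeeds with probability $2/D$, and otherwise the state is unchanged.
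- At a leaf, action $1$ stays there, and every other action returns to the root.

From any state, the root can be reached in at most $D/4$ steps. From the root, any state can be reached in expected time at most $D/2+D/4$. So the diameter is at most $D$.

Let $\mathcal C_i$ consist of the single point formed by leaf $i$ and action $1$. Let $x_0$ be a leaf point that returns to the root. Each later visit to a leaf produces at most two crossings and is preceded by its own successful move at the root. The expected number of successful moves is $2/D$ times the expected number of steps at the root. Hence $\sum_i\mathbb E B_i\le(4/D)\,\mathbb E N_{\rm out}$.

Lemma H.1 applies with $\kappa=D/2$, since $T\ge4DS\ge8\kappa J$. As $\kappa J\ge DS/4$ and $4^{-4/3}>1/7$, the claim follows. ∎
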